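# Two-Period Nonlinear Pricing with Limited Commitment Can Require $N^2-N+1$ Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doval and Skreta show that $3N-1$ posteriors suffice in mechanism design with limited commitment when the agent has $N$ types and her payoff has monotonic expectational differences. We show that no linear bound holds in the two-period Mussa–Rosen model, although the buyer's flow payoff is $\theta q-x$. The worst case is exactly $N^2-N+1$. With unrestricted transfers and a loose cap on quality, that many posteriors always suffice to approach the optimal profit. Conversely, take any discount factor and any prior with positive, strictly increasing virtual values. There are smooth, strictly convex costs, one for each period, for which every optimal mechanism has $N^2-N+1$ posteriors and as many first-period products, and none of the $N(N-1)$ incentive constraints can be dropped. We also show that Doval and Skreta's bounds of $3N-1$, and of $2N-1$ for their monotonicity-constrained program with transfers, are attained under their own assumptions.

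## 1 Introduction

We determine how many posterior beliefs a monopolist may need to induce when he screens a buyer twice and cannot commit to his second offer. By the revelation principle of Doval and Skreta (2022), such a seller designs an information structure for his future self, subject to the buyer's incentive constraints. Doval and Skreta (2024), henceforth DS, treat this as a constrained information design problem. Their results give three bounds on the number of posteriors when the agent has $N$ types:

1. In general, $N$ plus the number of constraints, which is of order $N^2$ (their Corollary 3.1).
2. Under *monotonic expectational differences*, a single-crossing condition for lotteries, $3N-1$ (their Corollary 4.1).
3. With transferable utility as well, $N+B\le 2N-1$ in the relaxed program with monotonicity constraints added, where $B$ of those constraints bind (their Proposition 4.3).

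One might expect the first bound to be far too large in a textbook screening problem, where usually only adjacent incentive constraints matter. However, the linear bounds restrict the agent's payoff over both periods. When the second-period allocation is a menu, the buyer's rent is a convex function of her type, and its increments respond separately to the seller's belief. The next example shows what can then happen.

**Example 1.1 (Three types, seven products).** The buyer's marginal value for quality is $5$, $6$ or $8$ with equal probability, and the second period has a large weight. There is a cost function, common to both periods and with marginal cost close to $c'(q)=q$, for which every optimal mechanism has these seven outcomes:

| Outcome | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Posterior | $f_1$ | $2f_1$ | $3f_1$ | $4f_2$ | $5f_2$ | $6f_2$ | $-6f_1-15f_2$ |
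| Period-1 quality | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $-21$ |
| Marginal rent $y_1$ | $-1$ | $1/2$ | $0$ | $-1/4$ | $1/5$ | $0$ | $0$ |
| Marginal rent $y_2$ | $-1$ | $0$ | $1/3$ | $-1/4$ | $0$ | $1/6$ | $0$ |

Each row is measured from its value at a pooling outcome, in its own small unit. The vectors $f_1,f_2$ are independent directions in the simplex. The marginal rents are the payoff differences between adjacent types, per unit of type.

Optimality forces all six incentive constraints to bind, so both marginal rents must be uncorrelated with the posterior. This equalizes the probabilities of outcomes 1–3, and those of outcomes 4–6. Bayes plausibility then equalizes all seven. ∎

Our main results extend the example to every $N$ and show that it is the worst case. Theorem 3.1 shows that $N^2-N+1$ posteriors suffice to approach the optimal profit when transfers are unrestricted and the cap on quality is loose.

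Theorem 3.2 gives the matching lower bound for every discount factor and every prior with positive, strictly increasing virtual values. The costs it constructs may differ across periods. With one posterior fewer, the seller obtains an arbitrarily small share of the gain from screening, and this conclusion survives small changes in the prior and the costs. If the second period has enough weight and no virtual value equals the lowest type, one nearly quadratic cost function serves for both periods.

Section 4 returns to the reduced-form model of DS and shows that the bounds $3N-1$ and $2N-1$ cannot be lowered.

**Related Literature:** The general support bound is due to Le Treust and Tomala (2019) for one constraint and to DS for several. The closest lower bound is that of Babichenko, Talgam-Cohen and Zabarnyi (2021), who show that it is tight when the objective and the constraints can be chosen freely. Here they cannot: the prior and two cost functions generate all of them through the seller's own best response.

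Bester and Strausz (2001) show that $N$ messages suffice when the principal observes the agent's message. Bester and Strausz (2007) introduce noisy communication and obtain linear bounds under a single-crossing condition. Corrao and Dai (2026) express truthtelling as a zero-covariance condition when the sender's payoff is state independent, and obtain a bound of $2N-1$. Observation 2.1 below is a vector version of their condition. We know of no earlier superlinear lower bound for two-period screening of a single agent.

Laffont and Tirole (1988) show that the ratchet effect makes upward as well as downward constraints matter. Battaglini and Lamba (2019) show that global constraints can bind under full commitment when types change over time. Doval and Skreta (2021) find that limited commitment shortens the product line when the second transaction involves an indivisible good. Lahr, Niemeyer and Pycia (2026) obtain large optimal menus in static multi-good screening by perturbing the type distribution.

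We verify optimality by the Lagrangian approach of DS and Salamanca (2021), and we view the multipliers as a flow on types, as in Cai, Devanur and Weinberg (2016).

## 2 The nonlinear pricing problem

**Primitives.** A seller and a buyer play the model of Mussa and Rosen (1978) twice. The buyer's type is persistent. It takes values $0<\theta_1<\dots<\theta_N$, where $N\ge2$, and has a full-support prior $p$. If quality $q\in[0,Q]$ is sold for $x\in\mathbb R$, the buyer gets $\theta q-x$ and the seller gets $x$ less his cost. The cost functions $c_1,c_2$ of the two periods are increasing, strictly convex, continuously differentiable, and zero at zero. Both players give weight $\delta>0$ to period 2. As in DS, rejecting the first-period mechanism gives the buyer zero.

Write
$$n=N-1,\qquad K=N^2-N+1,\qquad \Delta_k=\theta_{k+1}-\theta_k,\qquad P_k=\sum_{l>k}p_l .$$
The virtual values at a full-support belief $\mu$ are $v_k(\mu)=\theta_k-\Delta_k\sum_{l>k}\mu_l/\mu_k$ for $k\le n$, and $v_N(\mu)=\theta_N$. They satisfy $\sum_i\mu_iv_i(\mu)=\theta_1$. Let $\varphi_i=v_i(p)$. Sums over $k$ run from $1$ to $n$ unless indicated otherwise.

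**The second period.** A *menu* $M=(q_i,U_i)_{i\le N}$ lists each type's quality and rent. It must satisfy $U_1\ge0$ and
$$\rho_k:=(U_{k+1}-U_k)/\Delta_k\in[q_k,q_{k+1}].$$
Let $BR(\mu)$ be the set of menus that maximize $\sum_i\mu_i(\theta_iq_i-c_2(q_i)-U_i)$. We use the following standard facts about these menus.

- The lowest type in the support of $\mu$ gets no rent, and the highest gets her efficient quality.
- The downward constraints between consecutive types in the support bind.
- If $\mu$ has full support, then $q$ maximizes $\sum_i\mu_i(v_i(\mu)q_i-c_2(q_i))$ over nondecreasing vectors.

**The program.** Following DS, a *mechanism* is a distribution of a posterior $\mu$, a first-period quality $a$, an integrable payment $x$ and a menu $M\in BR(\mu)$, with $\mathbb E\mu=p$. The seller may randomize among best responses. Report $j$ induces this distribution reweighted by $\beta_j=\mu_j/p_j$. With $T_j=\mathbb E[\beta_jx]$, type $i$'s payoff from report $j$ is
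$$u_{ij}=\mathbb E[\beta_j(\theta_ia+\delta U_i)]-T_j .$$
Let $\Sigma=\sum_i\mu_i[\theta_ia-c_1(a)+\delta(\theta_iq_i-c_2(q_i))]$ denote total surplus. The seller maximizes
$$\Pi=\mathbb E\,\Sigma-\sum_ip_iu_{ii}\qquad\text{subject to}\qquad u_{ii}\ge0,\quad S_{ij}:=u_{ii}-u_{ij}\ge0 .$$
Let $V$ be the supremum of $\Pi$, and let $V_L$ be the supremum over feasible mechanisms with at most $L$ posteriors. Thus $V_1$ is the profit from pooling in period 1, and $V-V_1$ is the gain from screening in that period.

Payments matter only through $T$. A *plan* is a distribution $\tau$ of $(\mu,a,M)$ as above, together with an arbitrary $T\in\mathbb R^N$. Every mechanism gives a plan. A finitely supported plan whose posteriors span $\mathbb R^N$ comes from a mechanism, because the equations $T_j=\mathbb E[\beta_jx]$ can then be solved for $x$.

The *marginal rents* of an outcome are $y_k=a+\delta\rho_k\ge0$. They satisfy
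$$u_{k+1,j}-u_{kj}=\Delta_kY_{kj},\qquad Y_{kj}:=\mathbb E[\beta_jy_k]=\mathbb Ey_k+\frac{\mathbb E[(\mu_j-p_j)y_k]}{p_j}. \tag{2.1}$$
Since the coordinates of $\mu-p$ sum to zero, we obtain the following.

**Observation 2.1.** *All incentive constraints bind if and only if $u_{1j}$ does not depend on $j$ and $\mathbb E[(\mu-p)y_k]=0$ for every $k$.*

**Assumptions.** The first assumption says that the cap on quality is loose. The second is used only for the lower bound.

**Assumption Q.** $c_2'(\bar q)>\theta_N$, where $\bar q=Q/(1+N\delta)$.

**Assumption R.** $0<\varphi_1<\dots<\varphi_N$.

## 3 Main results

Counting the incentive constraints and the lowest type's participation constraint, Corollary 3.1 of DS gives a bound of $N^2+1$. Transfers allow the seller to save $N$ of these posteriors.

**Theorem 3.1 (Upper bound).** *Under Assumption Q, $V_K=V$.*

Our main result is that no further saving is possible.

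**Theorem 3.2 (Lower bound).** *Suppose Assumption R holds. There is $\delta_0$, depending only on the types and the prior, with the following property. Let $\delta>0$ and $\kappa\ge1$ satisfy $\kappa\delta\ge\delta_0$. Let $Q\ge(1+N\delta)(\theta_N+1)$ and $\zeta\in(0,1)$. Then there are smooth cost functions with positive second derivatives and*
$$|c_1'(a)-\kappa a|\le\zeta,\qquad |c_2'(q)-q|\le\zeta\qquad\text{on }[0,Q],$$
*such that:*

*(a) An optimal mechanism exists. Every optimal mechanism induces the same $K$ equally likely posteriors, each with a different first-period quality.*

*(b) All $N(N-1)$ incentive constraints bind at the optimum, and deleting any one of them strictly raises the value.*

*(c) $V_{K-1}-V_1<\zeta\,(V-V_1)$, and in particular $V_{K-1}<V$. This remains true for all priors close enough to $p$ and all cost functions uniformly close enough to $c_1,c_2$.*

*If $\kappa=1$ and $\theta_1\notin\{\varphi_1,\dots,\varphi_N\}$, one can take $c_1=c_2$.*

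These costs satisfy Assumption Q, so the two theorems match. Every $\delta>0$ is covered by taking $\kappa$ large, which makes the first purchase small relative to the second. One optimal mechanism charges $x=\theta_1a>0$, and the seller's best response at each of its posteriors is unique. Thus (a) relies neither on negative payments nor on tie-breaking.

The theorem has two limits. The gain $V-V_1$ in our construction is small in absolute terms, so (c) does not rule out simple mechanisms that are nearly optimal in an additive sense. The statement for a common cost function needs $\delta\ge\delta_0$, as when a short trial precedes a long contract. We leave open the worst case for a common cost function and $\delta\le1$.

The proofs are in Appendix A. We now describe the two ingredients of Theorem 3.2.

### 3.1 Outcomes that must be used together

Fix an integer $d\ge1$ and let $\mathcal J=\{0\}\cup\{(i,l):1\le i\le n,\ 0\le l\le d\}$. Define distinct nonzero integers $s_j$ by
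$$s_{il}=(i-1)(d+1)+l+1,\qquad s_0=-\sum_{i,l}s_{il},$$
and vectors $w^j\in\mathbb R^d$ by
$$w^{i0}=-\mathbf 1/s_{i0},\qquad w^{il}=e_l/s_{il}\ \ (l\ge1),\qquad w^0=0 .$$
Here $e_l$ is a unit vector and $\mathbf 1$ is the vector of ones. Given a basis $f_1,\dots,f_n$ of the vectors in $\mathbb R^N$ with coordinate sum zero, and a small $\eta>0$, set
$$\mu^{il}=p+\eta s_{il}f_i,\qquad \mu^0=p-\eta\sum_{i,l}s_{il}f_i .$$
These $n(d+1)+1$ beliefs are distinct from each other and from $p$.

**Lemma 3.1.** *Real weights $(\tau_j)_{j\in\mathcal J}$ satisfy $\sum_j\tau_j(\mu^j-p)=0$ and $\sum_j\tau_j(\mu^j-p)w^j_l=0$ for $l=1,\dots,d$ if and only if they are all equal.*

For $d=n$ there are $K$ beliefs. We will arrange for the marginal rents at $\mu^j$ to be a constant plus a multiple of $w^j$, as in Example 1.1.

### 3.2 The Lagrangian

It remains to make these outcomes optimal. We perturb the usual downward multipliers so that every incentive constraint has a positive one. For $\Lambda\ge0$ and $i\ne j$, let $\lambda_{ij}=1+\Lambda$ if $(i,j)$ is an edge of the cycle $1\to N\to N-1\to\dots\to1$, and let $\lambda_{ij}=1$ otherwise. For $\varepsilon>0$ and a reference quality $a^\circ$, define
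$$\begin{aligned}
G_k(\mu)&=\sum_{i\le k<j}(\beta_j-\beta_i)+\Lambda(\beta_N-\beta_k),\\
m(\mu)&=\sum_i\mu_i\varphi_i-\theta_1+\varepsilon\sum_k\Delta_kG_k(\mu),\\
D(\mu,M)&=\sum_i\mu_i\big[c_2(q_i)-c_2(\varphi_i)-\varphi_i(q_i-\varphi_i)\big]+\sum_kP_k\Delta_k\beta_k(\rho_k-q_k),\\
Z(\mu,M)&=\sum_k\Delta_kG_k(\mu)(\rho_k-\varphi_k),\\
W(t,\mu,M)&=t\,m(\mu)-D(\mu,M)+\varepsilon Z(\mu,M),\\
C(a)&=c_1(a)-c_1(a^\circ)-\theta_1(a-a^\circ).
\end{aligned}$$
Let $V^\circ=\theta_1a^\circ-c_1(a^\circ)+\delta\sum_ip_i(\varphi_i^2-c_2(\varphi_i))$, and write $t=(a-a^\circ)/\delta$.

**Lemma 3.2.** *Every plan satisfies*
$$\Pi=V^\circ+\mathbb E\big[\delta W(t,\mu,M)-C(a)\big]-u_{11}-\sum_kP_kS_{k+1,k}-\varepsilon\sum_{i\neq j}\lambda_{ij}S_{ij}. \tag{3.1}$$

To see why so many constraints can bind, take $c_2(q)=q^2/2$ and ignore the terms in $\varepsilon$. If a posterior near the prior lowers the $k$th virtual value by $z_k$, then $W\approx\sum_kp_k(tz_k-z_k^2/2)$. This is maximized at $z_k=t$ for every $k$. Each $q_k$ with $k\le n$ then falls by exactly enough to offset the rise in $a$. All marginal rents are constant to first order, so all incentive constraints are on the verge of binding.

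The proof perturbs the costs to turn this degeneracy into the pattern of Lemma 3.1. The cycle in $\lambda$ penalizes posteriors far from the prior.

## 4 Application to the reduced-form model

In the model of DS, the principal commits to an allocation $a_1\in A_1$ and later chooses $a_2\in A_2$ as a best response to his posterior. In state $\omega_i$ his payoff is $v(a_1,a_2,\omega_i)$ and the agent's is $u(a_1,a_2,\omega_i)$. An outside option $(a_1^*,a_2^*)$ gives the agent zero.

Monotonic expectational differences holds when $u=b(\omega_i)h_1(a_1,a_2)+h_2(a_1,a_2)$ with $b$ increasing. DS also assume that the outside option minimizes $h_1$. Lemma 3.1, with $d=2$ and $d=1$, shows that their bounds for this class are exact.

**Proposition 4.1.** *Let $N\ge2$ and fix a full-support prior. Each of the following occurs in an environment of this class with compact allocation sets and continuous payoffs (apart from the transfer, which is unbounded).*

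*(a) Without transfers, an optimal mechanism exists, and every optimal mechanism induces $3N-1$ posteriors.*

*(b) With transferable utility, an optimal mechanism exists, and every optimal mechanism induces $2N-1$ posteriors. The same holds for the relaxed program with the monotonicity constraints added.*

The proof is in Appendix B.

## A Auxiliary results and proofs for Section 3

**Lemma A.1 (A revealing plan).** *Under Assumption Q, some plan induces the $N$ degenerate posteriors and satisfies every constraint strictly.*

*Proof.* Let $q_j^*<\bar q$ be type $j$'s efficient second-period quality. After report $j$, reveal the report, provide $a=(j-1)\delta\bar q$, and in period 2 offer only $q_j^*$ at price $\theta_jq_j^*$. Then
$$Y_{kj}=(j-1)\delta\bar q+\delta q_j^*\mathbb 1[k\ge j],$$
which rises by at least $\delta(\bar q-q_N^*)>0$ when $j$ rises by one.

Let $\bar Y_k=(Y_{kk}+Y_{k,k+1})/2$. Choose $T$ so that $u_{11}=1$ and $u_{k+1,k+1}-u_{kk}=\Delta_k\bar Y_k$. By (2.1),
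$$S_{ij}=\sum_{j\le k<i}\Delta_k(\bar Y_k-Y_{kj})>0\quad(j<i),\qquad S_{ij}=\sum_{i\le k<j}\Delta_k(Y_{kj}-\bar Y_k)>0\quad(j>i).\qquad∎$$

**Lemma A.2 (Compactness).** *Consider a sequence of problems whose priors converge to a full-support prior and whose costs converge uniformly to cost functions. Take a feasible plan for each, with at most $L$ posteriors and with profits bounded below. Along a subsequence, the plans converge to a feasible plan of the limit problem with at most $L$ posteriors, and the profits converge to its profit.*

*Proof.* Optimal menus have $U_1=0$, so outcomes lie in a fixed compact set. Participation bounds each $T_i$ above, and the bound on profit bounds $\sum_ip_iT_i$ below. We may therefore assume that $T$ converges and that $\tau$ converges weakly.

By the maximum theorem, the limit is concentrated on outcomes with $M\in BR(\mu)$. A weak limit of distributions with at most $L$ support points has at most $L$ support points. Constraints and profits pass to the limit. ∎

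**Proof of Theorem 3.1.** Take a feasible plan $(\tau,T)$. Let $\tau'$ be a distribution of outcomes with mean posterior $p$ and the same values of $\mathbb E[(\mu-p)y_k]$. Choose $T'$ to preserve every $u_{1j}$.

By (2.1), $u_{ij}$ changes by $\sum_{k<i}\Delta_k(\mathbb E_{\tau'}y_k-\mathbb E_\tau y_k)$, which does not depend on $j$. Every $S_{ij}$ is therefore preserved, and $u_{ii}\ge u_{i1}\ge u_{11}\ge0$. So $(\tau',T')$ is feasible. The change in profit equals the change in
$$\mathbb E\Big[\Sigma-\sum_kP_k\Delta_ky_k\Big]. \tag{A.1}$$

The mean of a bounded random vector is a finite convex combination of its values (Rubin and Wesler, 1958). Hence some finitely supported $\tau'$ preserves the moments above and (A.1). Maximize (A.1) over distributions on that support with the same moments, and take a solution that is a vertex. The vectors
$$\big(1,\ \mu-p,\ (\mu-p)y_1,\dots,(\mu-p)y_n\big)$$
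are linearly independent across its support. If the vectors $\mu-p$ in the support span a space of dimension $d$, the support has at most $1+dN$ points.

If $d=n$, there are at most $K$ points and the posteriors span $\mathbb R^N$, so the plan comes from a mechanism. If $d<n$, there are at most $K-N$ points. Mixing in the plan of Lemma A.1 with small probability then gives a feasible mechanism with at most $K$ posteriors, at an arbitrarily small loss. ∎

**Proof of Lemma 3.1.** The coefficient of $f_i$ in $\sum_j\tau_j(\mu^j-p)w_l^j$ is $\eta(\tau_{il}-\tau_{i0})$. Its coefficient in $\sum_j\tau_j(\mu^j-p)$ is $\eta\sum_ls_{il}(\tau_{il}-\tau_0)$. These all vanish exactly when the weights are equal. ∎

**Proof of Lemma 3.2.** By (2.1),
$$\sum_ip_iu_{ii}=u_{11}+\sum_kP_k\big(S_{k+1,k}+\Delta_kY_{kk}\big).$$
Since $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$ for each $i$,
$$\sum_{i\ne j}\lambda_{ij}S_{ij}=\sum_{i\ne j}\lambda_{ij}(u_{jj}-u_{ij})=\sum_k\Delta_k\sum_{i\le k<j}(\lambda_{ij}Y_{kj}-\lambda_{ji}Y_{ki})=\sum_k\Delta_k\mathbb E[G_ky_k].$$
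Thus $\Pi$ plus the three terms subtracted in (3.1) is the expectation of $\Sigma-\sum_k\Delta_k(P_k\beta_k-\varepsilon G_k)y_k$. Using $P_k\Delta_k\beta_k=\mu_k(\theta_k-\varphi_k)$, this integrand equals $\delta W-C(a)$ plus
$$\sum_i\mu_i\big[\varphi_ia^\circ-c_1(a^\circ)+\delta(\varphi_i^2-c_2(\varphi_i))\big]+\varepsilon\sum_k\Delta_kG_k(\mu)(a^\circ+\delta\varphi_k).$$
The last expression is linear in $\mu$. Its value at $p$ is $V^\circ$, because $G_k(p)=0$. ∎

### Proof of Theorem 3.2

We choose $\varepsilon$ and then $\delta_0$ from the types and the prior alone. Given $(\delta,\kappa,Q,\zeta)$, we then choose $\eta\le\varepsilon$, and last a number $\sigma$. Constants in $O(\cdot)$ depend only on the types and the prior, and $|\cdot|$ is the maximum norm.

The map $\mu\mapsto(\varphi_k-v_k(\mu))_{k\le n}$ is a smooth chart of the simplex near $p$. Let $\hat\mu$ be its inverse. Fix $r>0$ such that:

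- $\hat\mu$ is smooth on $\{|z|\le r\}$, and $\hat\mu_i\ge p_i/2$ there;
- the intervals $I_k=[\varphi_k-r,\varphi_k+r]$, $k\le n$, are disjoint and lie in $(0,\theta_N)$;
- $\theta_1\notin I_k$ unless $\theta_1=\varphi_k$.

Let $\mathcal N=\hat\mu(\{|z|<r\})$.

**Step 1: Distant posteriors.**

**Lemma A.3.** *There is $\Lambda\ge0$ such that, for every small $\varepsilon>0$, some $\nu>0$ independent of $Q$ and $\delta$ has the following property. If $c_2'(\theta_N)=\theta_N$ and $c_2$ is uniformly close enough to $q^2/2$ on $[0,Q]$, then $D-\varepsilon Z\ge\nu$ whenever $\mu\notin\mathcal N$ and $M\in BR(\mu)$.*

*Proof.* Let $i$ be the highest type in the support of $\mu$, and give every higher type the item of type $i$. The menu stays optimal, and $\rho_k$ weakly falls for $k\ge i$. For these $k$ we have $G_k(\mu)\le0$, so $D-\varepsilon Z$ weakly falls. It therefore suffices to consider menus with $q_N\le\theta_N$.

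First let $c_2(q)=q^2/2$. The set
$$X=\{(\mu,M):\mu\notin\mathcal N,\ M\in BR(\mu),\ q_N\le\theta_N\}$$
is compact and does not depend on $Q$. On it $D\ge0$.

Suppose $D=0$ at a point of $X$. Then $q_i=\varphi_i$ for every $i$ in the support, and $\rho_k=\varphi_k$ for every $k\le n$ in the support. The highest type in the support gets her efficient quality, so she is type $N$. The support is not full: otherwise the first-order conditions would give $v_k(\mu)=\varphi_k$ for all $k$, that is, $\mu=p$.

Consider $k$ outside the support. If $k$ lies below the support, then $\rho_k=0$. Otherwise, the binding downward constraint gives $\rho_k=\varphi_i$, where $i$ is the highest type below $k$ in the support. In both cases $\rho_k<\varphi_k$ by Assumption R. The coefficient of $\Lambda$ in $Z$ is therefore
$$\sum_k\Delta_k(\beta_N-\beta_k)(\rho_k-\varphi_k)=\beta_N\sum_{k:\,\mu_k=0}\Delta_k(\rho_k-\varphi_k)<0 .$$

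By compactness we can fix $\Lambda$ so that $Z<0$ on $X\cap\{D=0\}$. Then $D$ is bounded away from zero on $X\cap\{Z\ge0\}$, so $D-\varepsilon Z>0$ on $X$ for small $\varepsilon>0$. Let $2\nu$ be its minimum. If the claim failed along costs converging uniformly to $q^2/2$, the maximum theorem would give a point of $X$ with $D-\varepsilon Z\le\nu$, a contradiction. ∎

**Step 2: The second-period cost.** Use Section 3.1 with $d=n$, taking $f_i$ to be the derivative of $\hat\mu$ at $0$ in the direction $\mathbf 1+\varepsilon e_i$. These vectors form a basis. Define $z^j$ by $\mu^j=\hat\mu(\eta z^j)$. Then $z^j=s_j\mathbf 1+O(\varepsilon)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. For $k\le n$ and $u\in\mathbb R$, let
$$\Psi_k(u)=\sum_{j\in\mathcal J}\chi(u-s_j)\Big[\alpha_{jk}(u-z_k^j)+\tfrac12\alpha'_{jk}(u-z_k^j)^2\Big],$$
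$$\gamma_k(u)=u+\Psi_k'(u),\qquad \ell_k(u)=\int_0^u\tilde u\,\gamma_k'(\tilde u)\,d\tilde u=u\gamma_k(u)-\tfrac12u^2-\Psi_k(u).$$
Set $\alpha_{jk}=s_j-\varepsilon w_k^j-z_k^j=O(\varepsilon)$. For small $\varepsilon$,
$$\Psi_k(z_k^j)=0,\qquad \gamma_k(z_k^j)=s_j-\varepsilon w_k^j,\qquad \gamma_k'(z_k^j)=1+\alpha'_{jk}. \tag{A.2}$$

For $s\in\mathbb R$ and $|z|<r/\eta$, let $\Gamma_k(z)=\Delta_kG_k(\hat\mu(\eta z))/\eta$ and
$$F(s,z)=\sum_k\hat\mu_k(\eta z)\big[sz_k-\ell_k(z_k)\big]+\varepsilon\sum_k\Gamma_k(z)\big[s-\gamma_k(z_k)\big].$$
We have $\Gamma_k(z)=O(|z|)$, and the first two derivatives of $\Gamma_k$ are $O(1)$.

We choose $\alpha'_{jk}$ so that $z^j$ is a critical point of $F(s_j,\cdot)$. The condition $\partial F/\partial z_k=0$ reads
$$\gamma_k'(z_k)\big[\hat\mu_kz_k+\varepsilon\Gamma_k\big]=\hat\mu_ks+\eta\sum_{l\le n}(\partial_k\hat\mu_l)(sz_l-\ell_l)+\varepsilon\sum_{l\le n}(\partial_k\Gamma_l)(s-\gamma_l).$$
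By (A.2), at $(s_j,z^j)$ neither the bracket nor the right side depends on the coefficients $\alpha'$. Both equal $p_ks_j+O(\varepsilon)$, and $s_j\ne0$. So the equation has a solution $\alpha'_{jk}=O(\varepsilon)$. It follows that $\Psi_k$ and its first three derivatives are $O(\varepsilon)$ on $\mathbb R$.

Define
$$g(v)=v-\eta\sum_k\Psi_k'\big((\varphi_k-v)/\eta\big).$$
Then $g'=1+O(\varepsilon)$ and $g(v)=v+O(\eta)$. Also $g(v)=v$ at each $\varphi_k$ and outside intervals of length $O(\eta)$ around $\varphi_1,\dots,\varphi_n$.

Call $c_2$ *admissible* if $(c_2')^{-1}=g$ on $I_1\cup\dots\cup I_n\cup\{\theta_N\}$ and the conclusion of Lemma A.3 holds. For such a cost and small $\eta$, the unique optimal menu at $\hat\mu(\eta z)\in\mathcal N$ has
$$\rho_k=q_k=\varphi_k-\eta\gamma_k(z_k),\qquad q_N=\theta_N .$$
At this posterior and menu, $\sum_i\mu_i\varphi_i-\theta_1=\eta\sum_k\mu_kz_k$ and $D=\eta^2\sum_k\mu_k\ell_k(z_k)$. Therefore
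$$W(\eta s,\mu,M)=\eta^2F(s,z). \tag{A.3}$$
Let $M^j$ and $M^\circ$ be the optimal menus at $\mu^j$ and $p$.

**Step 3: Maximizing over posteriors.** Let $R=|s_0|+1$, and let $H(t)$ be the maximum of $W(t,\mu,M)$ over all $\mu$ and $M\in BR(\mu)$. As a maximum of affine functions, $H$ is convex.

**Lemma A.4.** *Fix a small $\varepsilon$. There is $\delta_0\ge1$, independent of $Q$ and $\delta$, such that for all small $\eta$ and all admissible $c_2$:*

*(i) $0\le H(t)\le\delta_0t^2/8$ for every $t$.*

*(ii) For $|s|\le R+1$ we have $H(\eta s)=\eta^2h(s)$, where $h$ is smooth, is the same for all admissible $c_2$, and satisfies $0<h''<1$. The maximizer is unique. It is $(\mu^j,M^j)$ at $s=s_j$ and $(p,M^\circ)$ at $s=0$.*

*Proof.* Let $\underline p=\min_ip_i/16$. For small $\varepsilon$ we have $\ell_k(u)\ge u^2/4$ and $|\gamma_k(u)|\le2|u|$. Hence, on the whole domain of $F$,
$$F(s,z)\le2|s||z|-\underline p\,|z|^2,\qquad F(s,0)=0. \tag{A.4}$$
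By (A.3), $H\ge0$, and $W\le t^2/\underline p$ on $\mathcal N$. Outside $\mathcal N$, with $\bar m=\max|m|$,
$$W\le\bar m|t|-\nu\le\bar m^2t^2/(4\nu).$$
This proves (i) with $\delta_0=8\max\{1/\underline p,\ \bar m^2/(4\nu)\}$.

For (ii), take $\eta$ with $\eta(R+1)\bar m<\nu$. Then $W<0$ outside $\mathcal N$. By (A.4), $F<0$ when $|z|>2(R+1)/\underline p$. So every maximizer lies in the interior of the cube $|z|\le3(R+1)/\underline p$, which is in the domain of $F$ for small $\eta$. For $z$ in this cube and $|s|\le R+1$,
$$F(s,z)=\sum_kp_k\big(sz_k-\tfrac12z_k^2\big)+O(\varepsilon)\quad\text{in the }C^2\text{ norm}.$$
Thus $F_{zz}$ is negative definite there, and the maximizer is the unique critical point in the cube. It is $z^j$ at $s=s_j$ by Step 2, and $0$ at $s=0$ by (A.4).

By the implicit function theorem, $h(s)=\max_zF(s,z)$ is smooth, and
$$h''=F_{ss}-F_{sz}F_{zz}^{-1}F_{zs}=1-p_N+O(\varepsilon)\in(0,1).\qquad∎$$

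By (i), $h(0)=h'(0)=0$, so $|h'(s)|\le|s|$.

**Step 4: The first-period cost.** Now take $(\delta,\kappa,Q,\zeta)$ as in the theorem. Let $a^\circ=\theta_1/\kappa$, write $a=a^\circ+\delta\eta s$, and let $a^j=a^\circ+\delta\eta s_j$.

Choose a smooth $\psi\ge0$ that vanishes exactly at $0$ and the points $s_j$, and is constant on $|s|\ge R$. Scale it so that $h''+\psi''>0$ on $|s|\le R+1$. Choose a smooth even function $\xi$, nondecreasing in $|s|$, that equals $0$ for $|s|\le R$ and $1$ for $|s|\ge R+\frac12$. Define costs, zero at zero, by
$$\tilde c_1'(a)=\theta_1+\eta\big[(1-\xi(s))(h+\psi)'(s)+\xi(s)\kappa\delta s\big],\qquad \tilde c_2'=g^{-1}.$$
The derivative of the bracket is $(1-\xi)(h+\psi)''+\xi\kappa\delta+\xi'(\kappa\delta s-h')$. It is positive, because $|h'|\le|s|$ and $\kappa\delta\ge1$. Moreover, $\tilde c_1'(a)=\kappa a$ for $|s|\ge R+1$, and $\tilde c_1'(a)-\kappa a\to0$ uniformly as $\eta\to0$.

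In general, set $c_1=\tilde c_1$ and $c_2=\tilde c_2$. In the *common-cost case*, where $\kappa=1$ and $\theta_1$ is not a virtual value, set instead
$$c_1'(q)=c_2'(q)=\tilde c_1'(q)+\tilde c_2'(q)-q .$$
For small $\eta$, the two modifications of $q\mapsto q$ then have supports a fixed distance apart, and the first avoids every $I_k$ and $\theta_N$.

In either case we can fix $\eta$ so small that:

- the costs have positive second derivatives and satisfy the theorem's bounds with $\zeta/2$ in place of $\zeta$;
- $c_2$ is admissible and lies strictly within the distance required by Lemma A.3;
- $c_1'=\tilde c_1'$ for $|s|\le R+1$, and $|c_1'(a)-\theta_1|\ge\kappa|a-a^\circ|/2$ for $|s|\ge R+1$.

**Lemma A.5.** *For this $c_1$ and any admissible second-period cost, $\delta W-C(a)\le0$ whenever $M\in BR(\mu)$. Equality holds exactly at the $K$ outcomes $(\mu^j,a^j,M^j)$ and at the pooling outcome $(p,a^\circ,M^\circ)$.*

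*Proof.* For $|s|\le R$ we have $C(a)-\delta H(t)=\delta\eta^2\psi(s)$, and Lemma A.4(ii) gives the claim. Since $\psi(\pm R)>0$, it remains to show that $C(a)-\delta H(t)$ is nondecreasing in $|s|$ beyond $R$. We treat $s\ge R$; the other side is symmetric.

The derivative in $a$ is $c_1'(a)-\theta_1-H'(t)$ almost everywhere. For $R\le s\le R+1$ it equals $\eta\,\xi(s)(\kappa\delta s-h'(s))\ge0$. For $s\ge R+1$, convexity and Lemma A.4(i) give
$$H'(t)\le H(2t)/t\le\delta_0t/2\le\kappa(a-a^\circ)/2\le c_1'(a)-\theta_1 .\qquad∎$$

Finally, add $\sigma\chi(s)$ to the first-period cost, for a small $\sigma\ge0$. In the common-cost case, make the same change to the second-period cost, which remains admissible. The costs keep positive second derivatives and satisfy the theorem's bounds.

Keep $C$ and $V^\circ$ as defined for $\sigma=0$. Then (3.1) holds with the integrand $\delta W-C(a)-\sigma\chi(s)$. Note that $\chi(0)=1$ and $\chi(s_j)=0$.

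**Step 5: Part (a).** By (A.2), the marginal rents at outcome $j$ are
$$y_k^j=a^\circ+\delta\varphi_k+\delta\eta\varepsilon\,w_k^j. \tag{A.5}$$
Give the $K$ outcomes equal probability and charge $x=\theta_1a$. Then $u_{1j}=0$ for every report $j$. By Lemma 3.1 and Observation 2.1, the posteriors average to $p$ and all incentive constraints bind. By (2.1), the other types' payoffs are strictly positive. This mechanism is feasible and earns $V^\circ$ by (3.1).

By (3.1) and Lemma A.5, no feasible plan earns more. A plan that earns $V^\circ$ makes every incentive constraint bind and uses only the outcomes listed in Lemma A.5. The pooling outcome has $\mu-p=0$, so Observation 2.1, (A.5) and Lemma 3.1 force equal weights on the other $K$. When $\sigma>0$, the pooling outcome must have weight zero, which proves (a).

We also record that when $\sigma=0$, an optimal plan with fewer than $K$ posteriors puts all its weight on the pooling outcome.

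**Step 6: Part (b).** Allow signed weights $\tau\in\mathbb R^K$ on the $K$ outcomes, and consider the linear map
$$(\tau,T)\mapsto\Big(\sum_j\tau_j\mu^j,\ (S_{ij})_{i\ne j},\ u_{11}\Big)$$
from $\mathbb R^{K+N}$ to itself. Observation 2.1 also holds for signed weights. By Lemma 3.1, an element of the kernel therefore has equal weights. They sum to zero, so $\tau=0$, and then $T=0$. The map is thus onto.

Hence we can move slightly from the optimum so that one chosen $S_{ij}$ becomes negative, while Bayes plausibility, $u_{11}=0$ and all other incentive equalities are preserved. The weights and the other types' payoffs stay positive. The posteriors span $\mathbb R^N$, so the new plan comes from a mechanism. By (3.1), it earns more than $V^\circ$.

**Step 7: Part (c).** Let $\bar V_{K-1}\ge V_{K-1}$ be the highest profit of a feasible plan with at most $K-1$ posteriors. By Lemma A.2, some plan with distribution $\tau_\sigma$ attains it. Pooling at $a^\circ$ and (3.1) give
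$$V^\circ-\sigma\le V_1\le\bar V_{K-1}\le V^\circ-\sigma\,\mathbb E_{\tau_\sigma}\chi(s).$$
By Lemma A.2, every limit of these plans as $\sigma\to0$ is optimal for $\sigma=0$ and has fewer than $K$ posteriors. By Step 5 it is the pooling outcome. Hence $\mathbb E_{\tau_\sigma}\chi(s)\to1$.

Fix $\sigma>0$ with $\mathbb E_{\tau_\sigma}\chi(s)>1-\zeta$. Then $V-\bar V_{K-1}>(1-\zeta)\sigma\ge(1-\zeta)(V-V_1)$, that is,
$$\bar V_{K-1}<\zeta V+(1-\zeta)V_1. \tag{A.6}$$

It remains to show that (A.6) survives small changes in the prior and the costs. By Lemma A.2, $\bar V_{K-1}$ is upper semicontinuous. The value $V_1$ equals $\max_a(\theta_1a-c_1(a))$ plus $\delta$ times the static monopoly profit, so it is continuous.

To see that $V$ is lower semicontinuous at our example, keep the optimal mechanism's first-period qualities, its payments, and its outcome probabilities conditional on each report. The posteriors move continuously with the prior. The optimal menus at these posteriors converge to the menus $M^j$, because each $M^j$ is the unique optimum. So profit converges to $V$ and any constraint violations tend to zero.

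The plan of Lemma A.1 has bounded profit and slack bounded away from zero in all nearby problems. Mixing it in with vanishing positive probability restores feasibility, and the mixture comes from a mechanism. This proves (c). ∎

## B Proof for Section 4

**Proof of Proposition 4.1.** We use a finite set of labels $j$, each with a belief $\mu^j$, a number $h_1(j)\ge0$ and a target $\hat h_j$, specified below.

Let $A_1$ consist of the labels and $a_1^*$, and let $A_2$ be the simplex. After $a_1^*$, only $a_2^*$ is available, $h_1=h_2=0$, and the principal gets $-1$. After label $j$, every $a_2\in A_2$ is available, and
$$u=(i-1)h_1(j)+h_2(j,a_2),\qquad v=\pi_j+2(a_2)_i-\|a_2\|^2$$
in state $\omega_i$, where $\|\cdot\|$ is the Euclidean norm. The principal's unique best response is $a_2=\mu$, which gives him $\pi_j+\|\mu\|^2$.

Define $u_{ij}$ and $S_{ij}$ as before. Since $\beta_1+\sum_kP_k(\beta_{k+1}-\beta_k)=1$, there is a linear function $\ell$, depending only on $p$, such that
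$$u_{11}+\sum_k\big[(P_k+1)S_{k+1,k}+S_{k,k+1}\big]=\mathbb E[h_2+\ell(\mu)h_1]. \tag{B.1}$$
Set
$$h_2(j,a_2)=-\pi_j-\|a_2\|^2-\ell(a_2)h_1(j)-\|a_2-\mu^j\|^2,$$
and choose $\pi_j$ so that $h_2(j,\mu^j)=\hat h_j$.

Profit plus (B.1) is the expectation of a function that equals $-\|\mu-\mu^j\|^2$ at label $j$ and $-1$ at $a_1^*$. A feasible mechanism therefore earns at most zero. It earns zero exactly when it uses only the pairs $(\mu^j,j)$, has $u_{11}=0$, and makes all adjacent constraints bind. The last condition is equivalent to
$$\mathbb E[(\mu-p)h_1]=\mathbb E[(\mu-p)h_2]=0. \tag{B.2}$$
Conversely, (B.2) and $\mathbb Eh_2=0$ give type $i$ the payoff $(i-1)\mathbb Eh_1\ge0$ from every report, so they imply feasibility.

*(a)* Use Section 3.1 with $d=2$ and any basis. For $j\in\mathcal J$, let $\hat h_j=w_1^j$ and $h_1(j)=1+w_2^j\ge0$. Add one more label with belief $p$, with $h_1=1$, and with target $-\sum_{j\in\mathcal J}w_1^j$. This target is positive because $s_{i0}<s_{i1}$.

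By Lemma 3.1, Bayes plausibility and (B.2) hold exactly when the weights on $\mathcal J$ are equal. Then $u_{11}=\mathbb Eh_2$, which vanishes exactly when the extra label has that same weight. The optimum is therefore uniform on $3n+2=3N-1$ distinct posteriors.

*(b)* Use $d=1$, with $h_1(j)=1+w_1^j$ and $\hat h_j=0$ for $j\in\mathcal J$. A transfer $x$ is subtracted from $h_2$ and added to $v$, so it cancels from profit plus (B.1). The uniform distribution with $x=0$ is feasible and earns zero. Every optimum uses only the pairs $(\mu^j,j)$ and satisfies $\mathbb E[(\mu-p)h_1]=0$. By Lemma 3.1, it is uniform on $2n+1=2N-1$ distinct posteriors.

The relaxed program with monotonicity constraints requires $u_{11}=0$, $S_{k+1,k}=0$ and $S_{k+1,k}+S_{k,k+1}\ge0$. These conditions imply the inequalities used above, and the uniform mechanism satisfies them. The same conclusion follows. ∎
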